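# The Critical Point of Grokking in Nonlinear Networks and Its Universality Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Beck, Levi and Bar-Sinai traced grokking in logistic regression to a critical point, where the ratio $\lambda$ of noise dimension to sample size equals $1/2$. They conjectured that such points govern grokking in other models, and that they fall into universality classes. We prove precise versions of both statements for homogeneous networks of any depth, trained on a finite binary task whose inputs are padded with Gaussian noise. Every regular noise-free solution has a critical ratio $\lambda_c$, given by a finite-dimensional formula in its back-propagated gradients. Above $\lambda_c$, gradient flow cannot reach the solution from any initialization. Below $\lambda_c$, nearby trajectories generalize perfectly, provided the first layer has no idle directions or the noise is weak. Without idle directions, the logarithm of the delay between training and test loss diverges at least like $(\lambda_c-\lambda)^{-1}$. For nondegenerate solutions the exponent lies between 1 and 2, and it equals 1 for symmetric ones whatever the architecture. Every value $2-2^{1-n}$ occurs, so there are infinitely many universality classes.

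## 1 Introduction

Neural networks sometimes fit their training data long before they generalize, a phenomenon called grokking (Power et al., 2022). Experiments tie it to a critical amount of data. The delay grows as the training set shrinks, and a network that has already grokked loses its generalization if training continues on too few samples (Varma et al., 2023).

Beck et al. (2025) explained this for a linear classifier with one noiseless feature and $d$ noise coordinates. It generalizes perfectly exactly when the $N$ noise vectors surround the origin, which by Wendel's theorem happens for $\lambda=d/N<1/2$. They left three questions open. Does a nonlinear network have such a critical point? What happens for structured tasks with a finite sample space? Are there universality classes?

We study these questions for finite binary tasks and homogeneous networks. We call a solution of the noise-free task a *circuit*. Our contributions are:

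1. We compute the critical point $\lambda_c$ of every regular circuit and prove that its stability changes there (Theorem 1). For example, $\lambda_c=1/4$ for two-layer ReLU networks of any width on the data of Beck et al., and $\lambda_c=1/(2k)$ for a product network on $k$-sparse parity.
2. We prove that the grokking delay has an essential singularity at $\lambda_c$. For symmetric nondegenerate circuits, its exponent does not depend on depth, activation or task (Theorem 2).
3. We construct infinitely many universality classes and find their exponents exactly (Theorem 3).
4. We follow a wide network on XOR from initialization. It first memorizes, at chance-level test accuracy. For weak noise and vanishing weight decay, it then generalizes perfectly if $\lambda<1/4$ and fails to do so if $\lambda>1/4$ (Theorem 4).

The mechanism is again an edge of linear separability. The relevant points are now the noise vectors tensored with the gradients that the circuit sends back to its first layer.

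Sec. 3 develops the general theory and Sec. 4 constructs the universality classes. Sec. 5 gives global results, and Sec. 6 discusses limitations. Technical proofs are in the appendices.

## 2 Related Work

Grokking has been analyzed in linear and bilinear models (Levi et al., 2024; Xu et al., 2026; Beck et al., 2026; Gning and Dohmatob, 2026) and through minimum-norm interpolation (Kur et al., 2026). For nonlinear networks, Lyu et al. (2024) prove a transition between two implicit biases, and Xu et al. (2024) prove grokking on XOR clusters. Neither locates a critical sample size. Rubin et al. (2024) describe grokking as a first-order transition. Montanari and Wang (2026) find a sharp threshold for the *onset* of feature learning, whereas ours concerns its exact completion.

Margin bounds give small test error on XOR from $O(d)$ samples (Wei et al., 2019), but not zero error or a sharp constant. The closest exact result is by Wang et al. (2022): in regression, minimum-norm two-layer ReLU networks with a skip connection recover a planted linear model at $N=2d$. Separability thresholds for linear classifiers are due to Wendel (1962), Cover (1965), Gardner (1988) and Candès and Sur (2020).

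Our proofs rely on the implicit bias of gradient flow (Soudry et al., 2018; Lyu and Li, 2020; Ji and Telgarsky, 2020). They also use Gordon's (1985) inequality, which Stojnic (2013) applied to perceptron capacity, with the block processes of Akhtiamov et al. (2024). The repeated square roots in Sec. 4 have a precedent in Sturm's (2000) error bounds for semidefinite systems.

## 3 Grokking in Homogeneous Networks

### 3.1 Model setup

**Data.** A *pattern* $z$ is drawn from a finite set with probabilities $\pi_z>0$, and it determines a label $\pm1$. The input is $(z,\sigma\xi)$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $z$ and $\sigma>0$. There are $N$ independent samples, of which $N_z$ have pattern $z$. We let $N,d\to\infty$ with $d/N\to\lambda$, keeping the task and the architecture fixed. "Whp" means with probability tending to one.

**Network.** The noise enters the $m$ first-layer units as $v=\sigma U^T\xi$, with $U\in\mathbb R^{d\times m}$. Let $\theta$ collect all other weights, and let $F_z(\theta,v)$ be the label times the output. We assume that $F_z$ is locally Lipschitz and semialgebraic, and that it is either linear ($L=1$) or positively homogeneous of integer degree $L\ge2$. This covers bias-free networks of any depth with ReLU, squared ReLU or monomial activations. The model of Beck et al. has one pattern and $F=\theta+v$.

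**Optimizer.** Write $w=(\theta,U)$, $\rho=|w|$, $\hat w=w/\rho$ and $F_i(w)=F_{z_i}(\theta,\sigma U^T\xi_i)$. All weights follow gradient flow, in Clarke's sense, on
$$\mathcal L=\frac1N\sum_i\ell(F_i),\qquad \ell(u)=\log(1+e^{-u}).$$
A trajectory *fits* if $N\mathcal L<\log2$ at some time. The margin of a unit vector $w$ is $\gamma(w)=\min_iF_i(w)$.

**Delay.** Let $t_{\rm tr}(\delta)$ and $t_{\rm gen}(\delta)$ be the first times at which $\mathcal L$ and the population loss $\mathcal L_{\rm gen}$ fall to $\delta$. Following the analysis of the simplified model in Beck et al., we define
$$D=\liminf_{\delta\to0}\ t_{\rm gen}(\delta)/t_{\rm tr}(\delta).$$

For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. Unless stated otherwise, the positive constants $c,C$ depend only on the task and the circuit.

### 3.2 Circuits and their critical points

**Definition.** A *circuit* is a unit vector $\theta_*$ with $\gamma_*=\min_zF_z(\theta_*,0)>0$ and with a nonempty polytope of multipliers
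$$\mathcal P=\Big\{\text{probability vectors }p:\ \sum_zp_z\nabla_\theta F_z(\theta_*,0)=L\gamma_*\theta_*\Big\}.$$
Let $\mathcal Z_*$ be the union of their supports. By Euler's identity, these patterns have margin $\gamma_*$.

Put $g_z(\theta)=\nabla_vF_z(\theta,0)$, and let $\Pi_\theta$ project orthogonally onto $V(\theta)=\operatorname{span}\{g_z(\theta):z\in\mathcal Z_*\}$. At $\theta_*$ we write $g_z$, $V$, $r=\dim V$ and $w_*=(\theta_*,0)$. The circuit is *regular* if:

- **(R1)** Every $F_z$ has a Lipschitz gradient near $(\theta_*,0)$.
- **(R2)** $g_z\ne0$ on $\mathcal Z_*$, $\dim V(\theta)=r$ near $\theta_*$, and $\{g_z:p_z>0\}$ spans $V$ for each $p\in\mathcal P$.
- **(R3)** For each $p\in\mathcal P$, $\sum_zp_zF_z(\theta,0)\le\gamma_*|\theta|^L+o(e(\theta))$ as $\theta\to\theta_*$, where $e(\theta)=\max_{z\in\mathcal Z_*}|F_z(\theta,0)-\gamma_*|$.

A regular circuit is *lean* if $F_z(\theta,v)=F_z(\theta,\Pi_\theta v)$ near $(\theta_*,0)$ for all $z\in\mathcal Z_*$. It is *nondegenerate* if $r=m$ and $\mathcal P$ is a single point.

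Condition (R3) holds at any local maximum of the noise-free margin that has independent active gradients and positive multipliers (App. D). Leanness excludes idle directions, which affect the output only at second order. It is automatic if $r=m$, and for ReLU networks away from their kinks.

Let $G\sim\mathcal N(0,1)$. A *density* is a square-integrable $f=f(G)\ge0$ with $\mathbb Ef=1$. Put
$$\mu(f)=\mathbb E[fG],\qquad \nu(f)=(\mathbb Ef^2)^{1/2}\ge1,\qquad H(f)=\mathbb E[f\log f]\ge0.$$
A *profile* $\mathbf f$ consists of masses $p\in\mathcal P$ and densities $f_z$, $z\in\mathcal Z_*$. Write $\mu_z=\mu(f_z)$ and $\nu_z=\nu(f_z)$, and let $\Gamma$ be the matrix with columns $p_z\nu_z\pi_z^{-1/2}g_z$. The critical point is defined by
$$\sqrt{\lambda_c}=\sup_{\mathbf f}\ \min_{A\ne0}\ \frac{\sum_zp_z\mu_z|Ag_z|}{\|A\Gamma\|_*},\tag{1}$$
where $A$ ranges over linear maps on $V$. By Eq. (8) below, densities proportional to $(G+\kappa_z)_+$ suffice, so the problem is finite-dimensional.

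**Theorem 1 (critical point).** *Let $\theta_*$ be a regular circuit.*

1. *If $\lambda>\lambda_c$, then whp some neighborhood of $w_*$ contains the limiting direction of no fitting trajectory.*
2. *Let $\lambda<\lambda_c$. Suppose that the circuit is lean, or that $\sigma\le\sigma_0$, where $\sigma_0=\sigma_0(\lambda)>0$ does not depend on $d$. Then whp every trajectory that starts with $\hat w$ close enough to $w_*$ and $\rho$ large enough converges in direction to a point with $U=0$ and margin $\gamma_*$. Its test accuracy tends to 1.*

**Theorem 2 (critical delay).** *Let $\theta_*$ be lean, and fix a sufficiently small $\varepsilon=\lambda_c-\lambda>0$. Whp the following hold for every $\sigma$ and every fitting trajectory with $\hat w\to w_*$.*

1. *$\log D\ge c/\varepsilon$.*
2. *If the circuit is nondegenerate, then $D$ is a true limit, it depends on neither $\sigma$ nor the trajectory, and $\log D\le C/\varepsilon^2$.*
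3. *If in addition $\lambda_c=1/(2r)$, then $\log D\le C/\varepsilon$.*

Formula (1) can often be evaluated by hand.

**Proposition 3.1.** *We have $0<\lambda_c\le1/(2r)$. Equality holds if $\pi\in\mathcal P$ and $g_z^T(\sum_{z'}\pi_{z'}g_{z'}g_{z'}^T)^{-1}g_z$ does not depend on $z$, with the inverse taken on $V$. If the $g_z$, $z\in\mathcal Z_*$, are linearly independent, then $\lambda_c=\frac12\min_{\mathcal Z_*}\pi_z$.*

*Proof.* Any profile with all $\mu_z>0$ gives $\lambda_c>0$. For $A=(\Gamma\Gamma^T)^{-1/2}$ we have $\|A\Gamma\|_*=\|A\Gamma\|^2=r$. By Cauchy–Schwarz, the minimum in (1) is therefore at most
$$\Big(\frac1r\sum_z\pi_z\,(\mu_z)_+^2/\nu_z^2\Big)^{1/2}.\tag{2}$$
Moreover $\mu(f)\le\mathbb E[fG_+]\le\nu(f)/\sqrt2$, with equality for $f\propto G_+$. This proves the upper bound.

For equality, change basis so that $\sum\pi_zg_zg_z^T=I$ and $|g_z|^2=r$. For a suitable orthogonal $O$,
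$$\|A\|_*=\sum_z\pi_z\,Og_z\cdot Ag_z\le\sqrt r\sum_z\pi_z|Ag_z|.$$
Now take $p=\pi$ and $f_z\propto G_+$. In the independent case, these densities and the triangle inequality give the lower bound. A map $A$ that kills all but one $g_z$ gives the upper bound. ∎

The equality condition holds whenever symmetries of the circuit permute equiprobable patterns transitively. The following circuits are all lean (App. D).

| Task | Network | $r$ | $\lambda_c$ |
|---|---|---|---|
| Constant label | Linear | 1 | $1/2$ |
| Two equiprobable clusters | Two-layer ReLU, any width $m\ge2$ | 2 | $1/4$ |
| $k$-sparse parity | Product of $k$ linear units | $k$ | $1/(2k)$ |

### 3.3 Separability of the back-propagated noise decides stability

We use the following known result.

**Theorem (Lyu and Li, 2020; Ji and Telgarsky, 2020, Theorems 3.1 and 4.1).** *Along a fitting trajectory, $\rho\to\infty$ and $\hat w$ converges to some $\bar w$ with positive margin. If the $F_i$ have locally Lipschitz gradients, the angle between $w$ and $-\nabla\mathcal L$ tends to zero.*

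Smoothness is needed only near $\bar w$. Indeed, multiplying the $F_i$ by a semialgebraic $C^2$ cutoff in $\hat w$ leaves the tail of the trajectory unchanged. Let $q(t)$ be the probability vector proportional to $|\ell'(F_i)|$. Its limit points $q$ then satisfy the KKT equation
$$\sum_iq_i\nabla F_i(\bar w)=L\gamma(\bar w)\,\bar w.\tag{3}$$

Call a probability vector $q$ on the samples *admissible* if its masses $p_z=\sum_{i:z_i=z}q_i$ lie in $\mathcal P$. Call it a *certificate* if also
$$T(q):=\sum_iq_i\,\xi_ig_{z_i}^T=0.$$
At $\bar w=w_*$, Eq. (3) says exactly that $q$ is a certificate. So the origin must be a convex combination of the matrices $\xi_ig_{z_i}^T$, with masses dictated by the circuit.

To decide when this happens, define
$$J_\lambda(\mathbf f,A)=\sum_zp_z\mu_z|Ag_z|-\sqrt\lambda\,\|A\Gamma\|_*,\qquad j_\lambda(\mathbf f)=\min_{\|A\|=1}J_\lambda(\mathbf f,A).$$
Also put $\|\mathbf f\|^2=\sum p_z^2\nu_z^2/\pi_z\ge1$ and $H(\mathbf f)=\sum p_zH(f_z)$. By (1), $j_{\lambda_c}\le0$ for every profile, while for $\lambda<\lambda_c$ some profile has $j_\lambda>0$.

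The function $J_\lambda$ depends on $A$ only through $A^TA$. It is nondecreasing in $\mu_z$ and nonincreasing in $\nu_z$. Raising $\nu_z$ by $a$ lowers it by at most $a\sqrt{\lambda/\pi_z}\,p_z|Ag_z|$.

By (R2) and compactness there is $p_0>0$ such that, for every $p\in\mathcal P$, the $g_z$ with $p_z\ge p_0$ span $V$. We call these patterns *heavy*. Hence $c\|A\|\le\|A\Gamma\|_*\le C\|\mathbf f\|\|A\|$, and for $\lambda_c/2\le\lambda\le\lambda'$,
$$c\big(\sqrt{\lambda'}-\sqrt\lambda\big)\le j_\lambda(\mathbf f)-j_{\lambda'}(\mathbf f)\le C\|\mathbf f\|\big(\sqrt{\lambda'}-\sqrt\lambda\big),\qquad j_\lambda(\mathbf f)\le C-c\|\mathbf f\|.\tag{4}$$
For the last bound, take $A\propto I$ and use $\mu(f)\le s+\nu(f)\|(G-s)_+\|_{L^2}$ with $s$ large.

An admissible $q$ defines a profile $q^\sharp$ with the same masses. Its density $f_z$ is the nondecreasing step function that takes the values $N_zq_i/p_z$, for $z_i=z$, each with probability $1/N_z$. We set $f_z=1$ if $p_z=0$, and write $H(q)=H(q^\sharp)$.

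**Lemma 3.2** (proved in App. A). *Fix $\lambda,\eta>0$. Whp:*

*(a) Every admissible $q$ satisfies $\|T(q)\|\ge-j_\lambda(q^\sharp)-\eta\|q^\sharp\|$.*

*(b) For every profile $\mathbf f$ and every linear $S:V\to\mathbb R^d$, there is an admissible $q$ with the same masses such that $H(q)\le H(\mathbf f)$, $q_i\le\sup f_{z_i}/N_{z_i}$ and*
$$\langle T(q),S\rangle\le-\big(j_\lambda(\mathbf f)-\eta\|\mathbf f\|\big)\|S\|.$$

This yields the analogue of Wendel's threshold for circuits.

**Proposition 3.3.** *If $\lambda>\lambda_c$, then whp there is no certificate. If $\lambda<\lambda_c$, there are $K,c_*>0$ such that whp, for every $S$, some admissible $q$ with $q_i\le K/N$ has $\langle T(q),S\rangle\le-c_*\|S\|$. In particular, there is then a certificate with $q_i\le K/N$.*

*Proof.* Let $\lambda\ge\lambda_c/2$ and let $\eta$ be small. By Lemma 3.2(a) and (4), every certificate satisfies
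$$\|q^\sharp\|\le C,\qquad j_\lambda(q^\sharp)\ge-C\eta.\tag{5}$$
For $\lambda>\lambda_c$ this contradicts $j_\lambda\le-c(\sqrt\lambda-\sqrt{\lambda_c})$. For $\lambda<\lambda_c$, choose a profile with $j_\lambda>0$. By truncation we may take its densities bounded, and we apply Lemma 3.2(b). The last claim follows from the separating hyperplane theorem. ∎

For a linear model this would finish the argument, by convexity. In a network, a small change of $U$ can move individual preactivations far outside the linear regime. The bound $q_i\le K/N$ lets us discard those samples. This gives the first of the next two propositions, both proved in App. B.

**Proposition 3.4.** *Under the hypotheses of Theorem 1(2), there is $\delta>0$, independent of $d$, such that whp the following holds. If $|w|=1$, $|w-w_*|\le\delta$ and $\gamma(w)\ge\gamma_*$, then $U=0$ and $\gamma(w)=\gamma_*$. One $\delta$ serves for all $\sigma\le\sigma_0$.*

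**Proposition 3.5.** *Fix a dataset with $N\ge2$, and suppose $w_*$ is a local maximum of $\gamma$ on the sphere, not necessarily strict. Given a neighborhood of $w_*$, every trajectory that starts with $\hat w$ close enough to $w_*$ and $\rho$ large enough has a limiting direction in that neighborhood, with margin $\gamma(w_*)$.*

*Proof of Theorem 1.* Near $w_*$, the points that satisfy (3) for some $q$ form a closed set. For $\lambda>\lambda_c$ it does not contain $w_*$, by Prop. 3.3. This proves part 1.

For part 2, Props. 3.4 and 3.5 give a limit $(\bar\theta,0)$ with margin $\gamma_*$. Whp every pattern occurs in the sample. So the normalized margin of any test input tends to $F_z(\bar\theta,0)\ge\gamma_*$, and the test accuracy tends to 1. ∎

### 3.4 Why does the delay diverge near $\lambda_c$?

Although $U/\rho\to0$, the noise leaves a residue in the logits. We first show that this residue determines $D$, and then estimate it. Throughout, the circuit is lean, $\hat w\to w_*$, and Lemma 3.2 is used with $\eta=\varepsilon^2$. We also work on the likely event that $\sum_i\xi_i\xi_i^T\preceq3NI$ and $N_z/N=\pi_z+o(1)$.

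Call $(q,S)$ a *Gibbs pair* if $q$ is a certificate, $S:V\to\mathbb R^d$ is linear, and for every pattern with $p_z>0$,
$$q_i=\frac{p_z\,e^{-\xi_i\cdot Sg_z}}{N_zZ_z}\quad(z_i=z),\qquad Z_z=\frac1{N_z}\sum_{i:z_i=z}e^{-\xi_i\cdot Sg_z}.$$
For such a pair, put
$$D(q,S)=\sum_{z:\,p_z>0}p_z\,\frac{N\pi_z}{N_z}\,\frac{e^{|Sg_z|^2/2}}{Z_z}.$$

**Proposition 3.6.** *$D$ is at least the infimum of $D(q,S)$ over Gibbs pairs. For a nondegenerate circuit there is exactly one Gibbs pair, and $t_{\rm gen}/t_{\rm tr}\to D(q,S)$. Every Gibbs pair satisfies*
$$c\|S\|^2-C\le\log D(q,S)\le C\|S\|^2+C.\tag{6}$$

*Proof.* By (3), $\frac d{dt}\mathcal L^{-1}\sim L^2\gamma_*^2\rho^{2L-2}$, while $\log\mathcal L^{-1}\sim\gamma_*\rho^L$. Hence $t_{\rm tr}(\delta)\sim c\,\delta^{-1}(\log\delta^{-1})^{2/L-2}$, and $t_{\rm tr}(\delta/a)\sim a\,t_{\rm tr}(\delta)$ for each $a>0$. It therefore suffices to study $\mathcal L_{\rm gen}/\mathcal L$ as $t\to\infty$.

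Put $S(t)=\sigma\rho^{L-1}U\Pi_{\theta/\rho}=o(\rho^L)$. Homogeneity and leanness give, for $z\in\mathcal Z_*$ and locally uniformly in $\xi$,
$$F_z(\theta,\sigma U^T\xi)=F_z(\theta,0)+\xi\cdot S(t)g_z+o(\|S(t)\|).$$
Take any sequence of times tending to infinity. After passing to a subsequence, $q(t)$ tends to a certificate $q$ and one of two cases occurs.

*Case 1: $S(t)\to S$.* Then $(q,S)$ is a Gibbs pair. A pattern with $p_z>0$ contributes asymptotically $p_z\mathcal L\sim(N_z/N)e^{-F_z(\theta,0)}Z_z$ to the training loss. By Fatou's lemma, it contributes at least $(1-o(1))\pi_ze^{-F_z(\theta,0)}e^{|Sg_z|^2/2}$ to the test loss. So $\liminf\mathcal L_{\rm gen}/\mathcal L\ge D(q,S)$.

*Case 2: $\|S(t)\|\to\infty$ and $S(t)/\|S(t)\|\to S'$.* Choose $z$ with $p_z>0$ and $S'g_z\ne0$. On some ball of inputs, $\xi\cdot S'g_z<\min_i\xi_i\cdot S'g_z-1$. This ball alone forces $\mathcal L_{\rm gen}/\mathcal L\to\infty$.

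Now let the circuit be nondegenerate. In Case 2, $q$ would be supported on the minimizers of $\xi_i\cdot S'g_z$ within each pattern. Then $\langle T(q'),S'\rangle\ge\langle T(q),S'\rangle=0$ for all admissible $q'$, contrary to Prop. 3.3. So $S(t)$ is bounded.

Gibbs pairs correspond to critical points of the convex function $\sum_zp_z\log Z_z(S)$. A null direction $S'$ of its Hessian makes $\xi_i\cdot S'g_z$ constant on each pattern, and the same argument gives $S'=0$. So the pair is unique.

Since $r=m$ and $S(t)$ is bounded, $|F_z(\theta,\sigma U^T\xi)-F_z(\theta,0)|=O(|\xi|)$ for every $z$ and all $|\xi|\le\rho^L$. Larger $\xi$ contribute $O(e^{-c\rho^{2L}})=o(\mathcal L)$ to the test loss. Dominated convergence thus replaces Fatou's lemma. A pattern outside $\mathcal Z_*$ has test loss at most a constant times its training loss, which is $o(\mathcal L)$. This proves convergence to $D(q,S)$.

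Finally, Jensen's inequality gives $\log Z_z\ge-C\|S\|$. For heavy $z$, (5) gives
$$\log Z_z=-H(f_z)-\sum_{i:z_i=z}\frac{q_i}{p_z}\,\xi_i\cdot Sg_z\le C\|S\|.$$
Some heavy pattern has $|Sg_z|\ge c\|S\|$, and (6) follows. ∎

**An entropy inequality.** Let $(q,S)$ be a Gibbs pair, and let $q'$ be admissible with the same masses. Then $H(q')+\langle T(q'),S\rangle-H(q)$ is the relative entropy of $q'$ with respect to $q$, so it is nonnegative. By Lemma 3.2(b), every profile $\mathbf f$ with these masses satisfies
$$\big(j_\lambda(\mathbf f)-\varepsilon^2\|\mathbf f\|\big)\,\|S\|\le H(\mathbf f)-H(q).\tag{7}$$
A profile with positive $j_\lambda$ bounds $\|S\|$ from above. A profile with less entropy than $q$ bounds it from below.

The profiles we need are built from the *hinge densities* $h_\kappa=(G+\kappa)_+/m_\kappa$, where $m_\kappa=\mathbb E(G+\kappa)_+$. With $\Phi$ the normal distribution function, $\mu(h_\kappa)=\Phi(\kappa)/m_\kappa$, which decreases continuously from $\infty$ to $0$. Expanding the square shows that, for any density $f$,
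$$\Delta_\kappa(f):=\|f-h_\kappa\|_{L^2}^2+\frac2{m_\kappa}\mathbb E[f(G+\kappa)_-]=\nu(f)^2-\nu(h_\kappa)^2-\frac2{m_\kappa}\big(\mu(f)-\mu(h_\kappa)\big).\tag{8}$$
In particular, hinges minimize $\nu$ at a given $\mu$.

**Lemma 3.7** (proved in App. C). *Uniformly for bounded $\kappa$ and bounded $\nu(f)$:*

*(i) $H(f)\ge H(h_\kappa)-C\sqrt{\Delta_\kappa(f)}$.*

*(ii) For small $a>0$, some density has $\mu=\mu(h_\kappa)$, $\nu^2=\nu(h_\kappa)^2+a^2$ and $H\le H(h_\kappa)-ca$.*

*(iii) $m_\kappa\nu(h_\kappa)\nu(f)-\mu(f)-\kappa\ge c\,\Delta_\kappa(f)$.*

*Proof of Theorem 2.* By Prop. 3.6, it suffices to estimate $\|S\|$ for a Gibbs pair. Let $f_z$ be the densities of $q^\sharp$. They are nondecreasing, so $\mu_z\ge0$. By (4) and (5), $j_{\lambda_c}(q^\sharp)\ge-C\varepsilon$, and $\mu_z\le\nu_z\le C$ for heavy $z$.

*Part 1.* Choose $\mu_0>0$ so small that $\mu(h_\kappa)\le2\mu_0$ implies $m_\kappa\ge2\max_z\sqrt{\lambda_c/\pi_z}$. When $\mu_z>0$, define $\kappa_z$ by $\mu(h_{\kappa_z})=\mu_z$. We claim that, for a constant $K_2$, some heavy pattern satisfies
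$$\mu_z\ge\mu_0\qquad\text{and}\qquad\Delta_{\kappa_z}(f_z)\le K_2\varepsilon.$$

Suppose not. Replace each heavy $f_z$ by the hinge $h_{\kappa'}$ with $\mu(h_{\kappa'})=\mu_z+K_1\varepsilon$.

- If $\mu_z<\mu_0$, then by (8) $\nu_z$ rises by at most $K_1\varepsilon/m_{\kappa'}$.
- Otherwise $\kappa'$ is bounded. Two applications of (8) give $\nu(h_{\kappa'})^2\le\nu_z^2-K_2\varepsilon+2K_1\varepsilon/m_{\kappa'}$. This is at most $\nu_z^2$ when $K_2/K_1$ is large.

In both cases, the pattern raises $J_{\lambda_c}$ by at least $\frac12K_1\varepsilon\,p_z|Ag_z|$. The heavy $g_z$ span $V$, so $j_{\lambda_c}$ rises by at least $cK_1\varepsilon$. For large $K_1$ it becomes positive, which is impossible. This proves the claim.

Now replace the density of that one pattern by the density in Lemma 3.7(ii), with $a=K_3\sqrt\varepsilon$. For large $K_3$, Lemma 3.7(i) shows that the new profile has $H(\mathbf f)\le H(q)-\sqrt\varepsilon$. Its $\mu_z$ is unchanged and its $\nu_z$ rose by at most $C\varepsilon$, so $j_\lambda(\mathbf f)\ge-C\varepsilon$. By (7), $\|S\|\ge c\,\varepsilon^{-1/2}$.

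*Part 2.* All profiles now have the same masses. Take one with $j_{\lambda_c-\varepsilon/2}(\mathbf f)>0$. By (4), $\|\mathbf f\|\le C$ and $j_\lambda(\mathbf f)\ge c\varepsilon$. Hence $H(\mathbf f)\le C$, and (7) gives $\|S\|\le C/\varepsilon$.

*Part 3.* By (2) and (4), any profile with $j_{\lambda_c}\ge-C\varepsilon$ has $\nu_z/\sqrt2-\mu_z\le C\varepsilon$ for every $z$. By Lemma 3.7(iii), it has $\Delta_0(f_z)\le C\varepsilon$.

Apply this first to a maximizing sequence in (1). It shows that the profile $\mathbf h$ with all densities equal to $h_0$ has $j_{\lambda_c}(\mathbf h)=0$, so $j_\lambda(\mathbf h)\ge c\varepsilon$. Apply it next to $q^\sharp$. Lemma 3.7(i) gives $H(q)\ge H(\mathbf h)-C\sqrt\varepsilon$. By (7), $\|S\|\le C\varepsilon^{-1/2}$. ∎

## 4 Universality Classes From a Solvable Model

Theorem 2 places all symmetric nondegenerate circuits in one class, with $\log D\asymp1/\varepsilon$. Other classes arise when several groups of patterns become critical together, each feeding noise into the next.

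Fix $n\ge1$. There are $m=n$ linear units and $2n$ patterns $z=(k,\pm)$, $k=1,\dots,n$. Each pattern has its own bias and reads two neighboring units:
$$F_z(\theta,v)=\theta_z+g_z\cdot v,\qquad g_{k,\pm}=e_k\pm e_{k+1},\qquad e_{n+1}=0.$$
The circuit $\theta_*\propto(1,\dots,1)$ is nondegenerate, with uniform $p$. The model is linear and the data are separable, so every trajectory fits and (3) has a unique solution $\bar w$ of positive margin. For $\lambda<\lambda_c$ this is whp $w_*$.

It remains to choose the pattern probabilities. Set $\kappa_1=0$ and $b_0=0$, and define recursively
$$b_k=\Phi(\kappa_k),\qquad-\kappa_{k+1}\,\mu(h_{\kappa_{k+1}})=b_k\,\nu(h_{\kappa_k})^2.$$
A solution $\kappa_{k+1}<0$ exists by continuity. Put $\lambda_0=(\sum_{k=1}^n1/b_k)^{-1}$ and $\pi_{k,\pm}=\lambda_0/(2b_k)$.

**Theorem 3 (universality classes).** *This model has $\lambda_c=\lambda_0$. For each sufficiently small $\varepsilon=\lambda_c-\lambda>0$, whp every trajectory satisfies*
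$$c\,\varepsilon^{-(2-2^{1-n})}\le\log D\le C\,\varepsilon^{-(2-2^{1-n})}.$$
*In particular, neither of the exponents 1 and 2 in Theorem 2 can be improved over all circuits.*

*Proof.* **Reduction to symmetric profiles.** Call a profile symmetric if $f_{k,+}=f_{k,-}=:f_k$. In that case $n^2\lambda_0\Gamma\Gamma^T$ is diagonal, with entries $s_k^2=b_k\nu_k^2+b_{k-1}\nu_{k-1}^2$. For $A=\operatorname{diag}(R)$ with $R_k\ge0$ and $R_{n+1}=0$,
$$nJ_{\lambda_0}=I(R):=\sum_k\Big(\mu_k\sqrt{R_k^2+R_{k+1}^2}-s_kR_k\Big).$$

A general $A$ can be multiplied on the left by an orthogonal matrix so that $A\operatorname{diag}(s)$ is positive semidefinite. Its diagonal $R$ is then nonnegative, and the nuclear norm becomes a trace. Testing against the vectors $R_ke_k\pm R_{k+1}e_{k+1}$ gives $|Ag_{k,+}|+|Ag_{k,-}|\ge2(R_k^2+R_{k+1}^2)^{1/2}$. So $nJ_{\lambda_0}\ge I(R)$ whenever all $\mu_k\ge0$.

For an arbitrary profile and diagonal $A$, the norm $\|A\Gamma\|_*$ is convex in $(\nu_z)$. It is invariant under swapping $\nu_{k,+}$ and $\nu_{k,-}$, as one sees by flipping the signs of the coordinates after $k$. Hence averaging $f_{k,+}$ and $f_{k,-}$ does not decrease $J_{\lambda_0}$ at diagonal $A$. It also does not increase $H$.

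**The critical point.** Let $\mathbf h$ be the symmetric profile with $f_k=h_{\kappa_k}$. Since $\mathbb E(G+\kappa)_+^2=\Phi(\kappa)+\kappa m_\kappa$, we have
$$\Phi(\kappa)\nu(h_\kappa)^2-\kappa\mu(h_\kappa)=\mu(h_\kappa)^2.\tag{9}$$
So $\mathbf h$ has $s_k=\mu_k$ for all $k$, and $j_{\lambda_0}(\mathbf h)\ge0$. On the other hand, every symmetric profile has $I(e_1)=\mu_1-\nu_1/\sqrt2\le0$. Hence $\lambda_c=\lambda_0$.

**Upper bound.** Let $(q,S)$ be the Gibbs pair. Symmetrize $q^\sharp$, and write $\delta_k=\Delta_{\kappa_k}(f_k)$ and $\delta_0=0$. By (4) and (5), $I(R)\ge-C\varepsilon|R|$. For $\kappa\le0$, Cauchy–Schwarz and (9) give
$$\sqrt{\Phi(\kappa)\nu^2-\kappa\mu(h_\kappa)}\ \ge\ m_\kappa\nu(h_\kappa)\,\nu-\kappa.$$
Combining this with Lemma 3.7(iii) and $|\nu_{k-1}-\nu(h_{\kappa_{k-1}})|\le\sqrt{\delta_{k-1}}$, we get
$$s_k-\mu_k\ge c\,\delta_k-C\sqrt{\delta_{k-1}}.$$

Put $\varepsilon_k=\varepsilon^{2^{1-k}}$. We show by induction that $\delta_k\le C\varepsilon_k$. Take $R_i=\varepsilon/\varepsilon_i$ for $i\le k$, and $R_i=0$ afterwards. Then $(R_i^2+R_{i+1}^2)^{1/2}\le R_i+\varepsilon/2$, so $\sum_{i\le k}R_i(s_i-\mu_i)\le C\varepsilon$. By induction, $R_i\sqrt{\delta_{i-1}}\le C\varepsilon$ for $i\le k$. Therefore $R_k\delta_k\le C\varepsilon$, as claimed.

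Lemma 3.7(i) now gives
$$H(q)\ge H(\mathbf h)-C\varepsilon^{2^{-n}}.\tag{10}$$
Since $j_\lambda(\mathbf h)\ge c\varepsilon$, (7) yields $\|S\|\le C\varepsilon^{2^{-n}-1}$.

**Lower bound.** Form $\mathbf f$ from $\mathbf h$ by replacing $f_n$ with the density of Lemma 3.7(ii). Then $H(\mathbf f)\le H(\mathbf h)-ca$. Among the $\mu_k$ and $s_k$, only $s_n$ changes, and it rises by at most $C_1a^2$.

For $x,y\ge0$ and $t\in[0,1]$ we have $\sqrt{x^2+y^2}\ge(1-t^2)x+ty$. Hence
$$I(R)\ge\sum_{k<n}\mu_k\big(t_kR_{k+1}-t_k^2R_k\big)-C_1a^2R_n.$$
For $n\ge2$, choose $\mu_{n-1}t_{n-1}=C_1a^2$ and $\mu_{k-1}t_{k-1}=\mu_kt_k^2$. The right side telescopes to $-\mu_1t_1^2R_1$. So $I(R)\ge-Ca^{2^n}|R|$, which also holds for $n=1$.

Take $a=K\varepsilon^{2^{-n}}$ with $K$ large. Then $j_\lambda(\mathbf f)\ge-C\varepsilon$, while (10) gives $H(\mathbf f)\le H(q)-\varepsilon^{2^{-n}}$. By (7), $\|S\|\ge c\,\varepsilon^{2^{-n}-1}$. Prop. 3.6 completes the proof. ∎

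## 5 Extensions to Global Optima and Wide Networks

Theorem 1(2) is local. For weak noise, the same threshold controls the global optimum. Here "weak" refers to each coordinate: the total noise $\sigma\sqrt d$ still diverges.

**Proposition 5.1.** *Suppose every global maximizer of the noise-free margin is a regular circuit with $\lambda<\lambda_c$. There is $\sigma_1>0$, independent of $d$, such that for $\sigma\le\sigma_1$, whp every maximum-margin network has $U=0$ and zero test error.*

*Proof.* The set of noise-free maximizers is compact, so finitely many of the open neighborhoods in Prop. 3.4 cover it. A maximizer $w$ for the noisy data has $\gamma(w)\ge\gamma_*$. Since $\sum\xi_i\xi_i^T\preceq3NI$, each pattern has a sample with $|U^T\xi_i|\le C$. Thus $\min_zF_z(\theta,0)\ge\gamma_*-C\sigma$. For small $\sigma$, compactness and homogeneity place $w$ in one of the neighborhoods, and Prop. 3.4 applies. ∎

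For XOR we can follow training from initialization. Let $z$ be uniform on $\{\pm1\}^2$, with label $y=z_1z_2$ and input $x=(z,\sigma\xi)$. The network has $2(d+2)$ quadratic units and output
$$|W_+x|^2-|W_-x|^2=x^TMx.$$
We start from $W_+=W_-=I$ and run gradient flow on $\mathcal L+\frac\omega2(\|W_+\|^2+\|W_-\|^2)$, with $\omega>0$.

**Theorem 4 (grokking on XOR).** *The flow converges. Let $E(\omega)$ be the test error of its limit. Whp:*

1. *For all sufficiently small $t>0$, the training accuracy is 1 and the test accuracy is $\frac12+o(1)$.*
2. *If $\lambda<1/4$ and $\sigma\le\sigma_0(\lambda)$, then $E(\omega)\to0$ as $\omega\to0$.*
3. *If $\lambda>1/4$, then $\liminf_{\omega\to0}E(\omega)>0$ for every $\sigma>0$.*

*Proof.* **Early times.** Put $Q(t)=\frac1N\sum_i|\ell'(F_i)|y_ix_ix_i^T$. Then $\dot W_\pm=W_\pm(\pm2Q-\omega)$ and $M(t)=8tQ(0)+O(t^2)$. So as $t\to0$, the classifier tends to the sign of $k(x)=\sum_iy_i(x_i\cdot x)^2$.

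Whp all $|x_j|^2$ are of order $d$. Given such an $x_j$, the quantity $y_jk(x_j)-|x_j|^4$ is a sum of independent terms with mean 2 and fourth moment $O(d^4)$. It falls below $-|x_j|^4/2$ with probability $O(d^{-2})$. A union bound gives training accuracy 1.

At a fresh input, $k(x)=\sigma^4\sum_iy_i(\xi_i\cdot\xi)^2+O_P(d)$. The first term is independent of the test label. Divided by $d^{3/2}$, it has a nondegenerate Gaussian limit. So the test accuracy tends to $1/2$ in probability.

**The limit.** The objective is analytic and coercive, so the flow converges by Łojasiewicz's theorem. The rows of $W_\pm(t)$ form a bounded fundamental system for $\dot a=(\pm2Q(t)-\omega)a$.

Suppose $\pm2Q(\infty)-\omega$ had a positive top eigenvalue, with eigenprojection $P$. At late times the cone $|Pa|\ge|(I-P)a|$ would be invariant, and solutions in it would grow exponentially. This is impossible, so $\|Q(\infty)\|_{\rm op}\le\omega/2$. Stationarity also gives
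$$\langle Q(\infty),M\rangle=\tfrac\omega2\big(\|W_+\|^2+\|W_-\|^2\big)\ge\tfrac\omega2\|M\|_*.$$
Hence the limit $M_\omega$ minimizes the convex function $\mathcal L+\frac\omega2\|M\|_*$.

The matrix $\frac12(e_1e_2^T+e_2e_1^T)$ has nuclear norm 1 and margin 1, so $\|M_\omega\|_*\to\infty$ as $\omega\to0$. Moreover, $M_\omega$ minimizes $\mathcal L$ at its own norm, and $\log\mathcal L=-\min_iF_i+O_N(1)$ when all $F_i>0$. Thus $M_\omega/\|M_\omega\|_*$ accumulates only at matrices of maximal margin in the nuclear unit ball, as in Rosset et al. (2003).

**The threshold.** For a probability vector $q$, put $Q_q=\sum_iq_iy_ix_ix_i^T$. Its $(1,2)$ entry equals 1. Apart from this entry and its transpose, the first two rows vanish exactly when $\sum q_iy_i=0$ and $\sum q_i\xi_iz_i^T=0$. This says that $q$ is a certificate for the 2-parity circuit of App. D, whose critical point is $1/4$.

If $\lambda<1/4$, Prop. 3.3 gives a certificate with $q_i\le K/N$. The noise block of $Q_q$ has operator norm at most $3K\sigma^2$, which is below 1 for small $\sigma$. The margin of any $M$ in the unit ball is at most $\langle Q_q,M\rangle\le1$. Equality forces $M$ to be supported on the first two coordinates. So every maximizer has margin 1 on all inputs, which proves part 2.

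If $\lambda>1/4$, suppose a maximizer has $y\,x^TMx\ge0$ almost surely. Taking $\xi$ large shows that its noise block vanishes, and then that its cross block vanishes. Its margin is therefore at most $2M_{12}\le1$. By the minimax theorem, some $q$ has $\|Q_q\|_{\rm op}\le1$. Such a $q$ is a certificate, contrary to Prop. 3.3. So every maximizer has $\mathbb P(y\,x^TMx<0)>0$. Compactness and lower semicontinuity give part 3. ∎

## 6 Discussion, conclusions and limitations

The critical point found by Beck et al. survives feature learning. The architecture enters its location only through the multipliers $\mathcal P$ and the vectors $g_z$. A circuit that is sensitive to $r$ first-layer directions needs asymptotically at least $2rd$ samples, and symmetric circuits attain this bound. Since Theorem 1 describes training that continues from a generalizing network, it also gives the exact threshold, in this setting, for the "ungrokking" observed by Varma et al. (2023).

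The critical exponent has a simple origin. Near $\lambda_c$, the certificates are squeezed toward hinge densities, and the noise left in the logits measures the entropy cost of this constraint. One critical group of patterns pins the densities to within $\varepsilon^{1/2}$. In the model of Sec. 4, each further group adds a square root.

**Limitations.** For general networks, the convergence result is local and its basin depends on the sample. For circuits that are not lean and strong noise, we prove only the instability half of Theorem 1. Condition (R1) excludes ReLU circuits with a pattern on a kink, and we do not treat multiclass tasks such as modular addition. The delay $D$ concerns small loss thresholds, and we do not estimate the time needed to reach a fixed accuracy. The positive error in Theorem 4(3) may be very small when the noise is weak. Finally, we do not know whether the numbers $2-2^{1-n}$ are the only possible exponents.

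# Appendix

## A Gaussian comparison: proof of Lemma 3.2

We use Gordon's inequality in the following form. Let $X,Y$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EX_{ab}X_{a'b'}\ge\mathbb EY_{ab}Y_{a'b'}$, with equality when $a=a'$. Then, for continuous $\psi$,
$$\mathbb P(\forall a\,\exists b:X_{ab}\ge\psi_a)\ge\mathbb P(\forall a\,\exists b:Y_{ab}\ge\psi_a).$$

Condition on the patterns, with $N_z/N\to\pi_z$. Let $q_z$ be the restriction of $q$ to pattern $z$, so that $|q_z|=p_z\nu_z/\sqrt{N_z}$. Take independent standard Gaussians $\zeta_z\in\mathbb R$, $G_z\in\mathbb R^{N_z}$ and $E_z\in\mathbb R^d$. For admissible $q$ and $\|S\|=1$, put
$$X=\langle T(q),S\rangle+\sum_z\zeta_z|q_z||Sg_z|,\qquad Y=\sum_z\big(|Sg_z|\,G_z\cdot q_z+|q_z|\,E_z\cdot Sg_z\big).$$
The difference of their covariances is
$$\sum_z\big(|q_z||q_z'|-q_z\cdot q_z'\big)\big(|Sg_z||S'g_z|-Sg_z\cdot S'g_z\big)\ge0.$$
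It vanishes if $q=q'$ or if $S=S'$. So either variable can serve as the outer index.

Whp the following three statements hold up to errors $o(1)\|q^\sharp\|$, uniformly in $q$ and $S$.

1. $X=\langle T(q),S\rangle$.
2. $|G_z\cdot q_z|\le p_z\mu_z$, and $G_z\cdot q_z=p_z\mu_z$ if $q_z$ is ordered like $G_z$. This follows from the rearrangement inequality and the $L^2$ convergence of the empirical quantile function of $G_z$.
3. $\sum_z|q_z|E_z\cdot Sg_z=\sqrt\lambda\,\langle O,S\Gamma\rangle$, for a matrix $O$ with orthonormal columns. This holds because the Gram matrix of the $E_z/\sqrt d$ tends to the identity.

**(a)** Given $q$, let $A$ attain $j_\lambda(q^\sharp)$. Compose it with an isometry into $\mathbb R^d$ to obtain $S$ with $\langle O,S\Gamma\rangle=\|A\Gamma\|_*$. Then $Y\ge-j_\lambda(q^\sharp)-o(1)\|q^\sharp\|$. Gordon's inequality with outer index $q$ proves (a).

**(b)** Fix $q$, and let $q'$ range over its rearrangements within patterns. The rearrangement ordered like the $G_z$ has $Y\ge j_\lambda(q^\sharp)-o(1)\|q^\sharp\|$ for every $S$. Gordon's inequality with outer index $S$ shows that
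$$\min_{\|S\|=1}\max_{q'}\ \langle T(q'),S\rangle\ \ge\ j_\lambda(q^\sharp)-o(1)\|q^\sharp\|$$
with probability at least $1/2$, uniformly in $q$. The left side is $C\|q^\sharp\|/\sqrt N$-Lipschitz in the noise. By Gaussian concentration, the inequality fails by more than $\eta\|q^\sharp\|/4$ with probability at most $e^{-c\eta^2N}$.

Up to rearrangement, the admissible vectors have an $\eta'$-net in the norm $\sqrt N|\cdot|$ of size $e^{O(\sqrt{N/\eta'})}$. Indeed, within each pattern the numbers $\lfloor Nq_i/\eta'\rfloor$ form a partition of an integer that is at most $N/\eta'$. Whp both sides of the inequality are Lipschitz in this norm, with a constant independent of $N$. For small $\eta'$, a union bound therefore gives the inequality for all $q$ at once, with error $\eta\|q^\sharp\|/2$.

Given a profile $\mathbf f$, average each $f_z$ over $N_z$ equiprobable intervals and multiply the averages by $p_z/N_z$. This defines an admissible $q$. By Jensen's inequality, averaging does not increase $\nu_z$, $H$ or the supremum. It lowers $\mu_z$ by at most $o(1)\nu_z$, and sorting only raises $\mu_z$. Hence $j_\lambda(q^\sharp)\ge j_\lambda(\mathbf f)-o(1)\|\mathbf f\|$. Applying the uniform inequality to $-S/\|S\|$ proves (b). ∎

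## B Stability of the circuit

### B.1 Proof of Proposition 3.4

Work on the event of Prop. 3.3, with $\sum\xi_i\xi_i^T\preceq3NI$ and $N_z\ge\pi_zN/2$. Let $w=(\theta,U)$ be as in the statement, and put $x=\sigma\|U\Pi_\theta\|$.

**A direction of loss.** By (R2), $\Pi_\theta$ is continuous. So for small $\delta$, the restriction of $\sigma U\Pi_\theta$ to $V$ has norm at least $x/2$. Also $|\sigma U\Pi_\theta g_z-\sigma Ug_z(\theta)|\le C\delta x$. For small $\delta$, Prop. 3.3 therefore gives an admissible $q$ with $q_i\le K/N$ and
$$\sum_iq_i\,\sigma\,\xi_i\cdot Ug_{z_i}(\theta)\le-c_*x/3.\tag{11}$$

**Discarding outliers.** Call a sample *good* if $|U^T\xi_i|\le B\|U\|$ and $\sigma|\Pi_\theta U^T\xi_i|\le Bx$. At most $6N/B^2$ samples are not good. Spread their weight evenly over the good samples of the same pattern. This keeps $q$ admissible and moves it by at most $CK/B$ in the norm $\sqrt N|\cdot|$. The left side of (11) changes by at most $CKx/B$. Fix $B$ so large that (11) still holds with $-c_*x/4$ on the right.

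**Expansion.** For small $\delta$, Taylor's theorem applies to each good sample with pattern in $\mathcal Z_*$:
$$\gamma_*\le F_i\le F_{z_i}(\theta,0)+\sigma\,\xi_i\cdot Ug_{z_i}(\theta)+\mathcal R.\tag{12}$$
Here $\mathcal R=CB^2\sigma^2\|U\|^2$ in general, and $\mathcal R=CB^2x^2$ for a lean circuit.

Every pattern has a good sample, so $F_z(\theta,0)\ge\gamma_*-CBx-\mathcal R$ on $\mathcal Z_*$. Apply (R3) to a multiplier that is positive on all of $\mathcal Z_*$. Since $|\theta|\le1$, this gives $e(\theta)\le C(Bx+\mathcal R)$.

Now average (12) against $q$ and apply (R3) again. Its error term is uniform in $p$, because $\mathcal P$ is a polytope. Since $|\theta|^L\le1-\|U\|^2/2$, for small $\delta$ we get
$$\frac{\gamma_*}2\|U\|^2+\frac{c_*}8\,x\le2\mathcal R.$$
For a lean circuit, $x\le\sigma\delta$ gives $2\mathcal R\le c_*x/8$ once $\delta$ is small. In the weak-noise case, choose $\sigma_0\le1$ so that $2\mathcal R\le\gamma_*\|U\|^2/4$. In both cases $U=0$. Then $e(\theta)=0$, so $\gamma(w)=\gamma_*$. ∎

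### B.2 Proof of Proposition 3.5

We adapt the finite-length argument of Ji and Telgarsky (2020) so that it is uniform in the starting point. Constants may now depend on the dataset, and we write $\gamma_*=\gamma(w_*)$. Fix a small spherical cap around $w_*$ on which all $F_i$ have Lipschitz gradients and $\frac34\gamma_*\le\gamma\le\gamma_*$.

For $\hat w$ in the cap and $\rho$ large, put
$$\alpha=\ell^{-1}(N\mathcal L),\qquad\beta=\frac{w\cdot\nabla\alpha}L=\sum_i\frac{\ell'(F_i)}{\ell'(\alpha)}F_i.$$
We have $\min_iF_i-\log(2N)\le\alpha<\min_iF_i$. Since $|\ell'|=1-e^{-\ell}$, the coefficients in $\beta$ sum to a number in $[1,1+e^{-\alpha}]$. The $i$th coefficient is at most $2e^{\alpha-F_i}$. Hence $\alpha\le\beta\le\alpha+C$.

Regard $\chi=\gamma_*-\alpha/\rho^L>0$ as a function of $\hat w$ and $u=\rho^{-L/2}$. Since $\dot w$ is a positive multiple of $\nabla\alpha$, direct differentiation gives
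$$\dot\rho>0,\qquad\dot{\hat w}=-\frac{\rho^L}{L\beta}\,\frac{\dot\rho}\rho\,\nabla_{\hat w}\chi,\qquad\partial_u\chi=2(\beta-\alpha)u\in[0,Cu].$$
In particular, $\chi$ is nonincreasing in time.

The function $\chi$ is positive, $C^1$ and definable in the real exponential field, on a bounded open domain. Kurdyka's (1998) inequality for such functions gives an increasing $C^1$ function $\Psi$, with $\Psi(0^+)=0$, such that $\Psi'(\chi)|\nabla\chi|\ge2$ wherever $\chi$ is small. There are two cases.

- If $|\nabla_{\hat w}\chi|\ge\partial_u\chi$, then $-\frac d{dt}\Psi(\chi)\ge\Psi'(\chi)|\nabla_{\hat w}\chi||\dot{\hat w}|\ge|\dot{\hat w}|$.
- Otherwise, $|\dot{\hat w}|\le Cu\dot\rho/\rho=-C'\dot u$.

So the length traveled by $\hat w$ inside the cap is at most $\Psi(\chi(0))+C'u(0)$. This tends to zero as $\hat w(0)\to w_*$ and $\rho(0)\to\infty$. The trajectory therefore stays in the cap. It converges to a solution of (3) whose margin lies in $[\gamma_*-\chi(0),\gamma_*]$.

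It remains to show that solutions of (3) in the cap have only finitely many margins, which is a standard Sard-type argument. They form a semialgebraic set. It has finitely many components, each connected by piecewise $C^1$ arcs with piecewise constant active set. Along such an arc,
$$\gamma'=\sum_iq_i\nabla F_i\cdot w'=L\gamma\,w\cdot w'=0.$$
So $\gamma$ is constant on each component. For small $\chi(0)$, the limiting margin must equal $\gamma_*$. ∎

## C Hinge densities: proof of Lemma 3.7

Write $h=h_\kappa$ and $\Delta=\Delta_\kappa(f)$.

**(i)** On $\{G+\kappa>0\}$, convexity gives $f\log f\ge h\log h+(1+\log h)(f-h)$. Since $\log h$ is square-integrable there, the last term contributes at least $-C\sqrt\Delta$.

On the complement, split at $G+\kappa=-s$. The two terms that define $\Delta$ give $\mathbb E[f;\,G+\kappa\le0]\le\sqrt{s\Delta}+C\Delta/s$. For $s=\Delta^{1/3}$, this is at most $C\Delta^{2/3}$. Since $f\log f\ge-Cf^{3/4}$, Jensen's inequality shows that the complement also contributes at least $-C\sqrt\Delta$.

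**(ii)** On the interval $\{1\le G+\kappa\le2\}$, subtract from $\log(G+\kappa)$ its $L^2$ projection onto affine functions. Normalize the remainder and extend it by zero, to obtain a bounded function $\varphi$. It is orthogonal to $1$, $G$ and $h$, and $\mathbb E[\varphi\log h]\ge c$. For small $a$, the function $h-a\varphi$ is a density with the stated $\mu$ and $\nu$. Its entropy is $H(h)-a\,\mathbb E[\varphi\log h]+O(a^2)$.

**(iii)** Put $s=\|f/\nu(f)-h/\nu(h)\|_{L^2}$. The left side equals
$$\tfrac12m_\kappa\nu(h)\nu(f)\,s^2+\mathbb E[f(G+\kappa)_-].$$
Taking expectations gives $|1/\nu(f)-1/\nu(h)|\le s$. Hence $\|f-h\|_{L^2}\le Cs$, and the claim follows. ∎

## D Regularity of the examples

**Local maxima.** Assume (R1), and let $\theta_*$ be a local maximum of the noise-free margin with linearly independent active gradients and positive multipliers. By the implicit function theorem, each nearby $\theta$ is within $Ce(\theta)$ of a point $\theta'$ at which all active margins equal $\gamma_*$. Local maximality gives $|\theta'|\ge1$. So the function $\sum p_zF_z(\cdot,0)-\gamma_*|\cdot|^L$ is nonpositive at $\theta'$. Its gradient vanishes at $\theta_*$, which gives (R3).

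**Two clusters.** Let $z=\pm1$ have label $z$, and let $F_z=z\sum_ja_j(u_jz+v_j)_+$. Take $a_j=u_j\ne0$, with half of the squared norm on the positive units and half on the negative ones. Near this point, $F_+(\theta,0)$ and $F_-(\theta,0)$ are the sums of $a_ju_j$ over the two groups. Hence $\gamma_*=1/4$ and $p=(\frac12,\frac12)$. Condition (R3) follows from $\sum a_ju_j\le|\theta|^2/2$. The vectors $g_\pm$ have disjoint supports, and $F_z$ is locally affine in $v$. So the circuit is lean with $r=2$, and Prop. 3.1 gives $\lambda_c=1/4$.

**Parity.** Let $z$ be uniform on $\{\pm1\}^k$, and let $F_z=\prod_jz_j(u_j\cdot z+v_j)$. At $u_j=e_j/\sqrt k$ we have $\gamma_*=k^{-k/2}$ and $g_z=k^{-(k-1)/2}z$. The multipliers are
$$\mathcal P=\{p:\ \mathbb E_p\,zz^T=I\}.$$
So (R2) holds with $r=m=k$. For $p\in\mathcal P$ and nearby $\theta$, the AM–GM inequality gives $\mathbb E_pF_z^{2/k}\le|\theta|^2/k$. Since $\mathbb E_pF_z=(\mathbb E_pF_z^{2/k})^{k/2}+O(e(\theta)^2)$, condition (R3) follows. The uniform distribution lies in $\mathcal P$, and Prop. 3.1 gives $\lambda_c=1/(2k)$.
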